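# A Short Proof of the Complexity of High-order Model Regularization for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez proved that a regularization method with general models and general constraints reaches a target function value or an approximate KKT point in $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$ iterations and evaluations of the objective function. The assumptions are that the subproblems can be solved approximately and that, at trial points, the model satisfies Hölder-type error bounds of order $p+\beta>1$. We give a short proof for the same algorithm under the same assumptions. To each regularization parameter we attach a radius. Once the radius is small, a step inside it stops the algorithm and a step outside it passes the descent test, and each fact takes one line to check. We also show that the explicit constants in the preprint of Martínez need a correction, and we prove the corrected bounds.

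## 1 Introduction

This note concerns the number of function evaluations needed to find an approximate KKT point of a possibly nonconvex problem with possibly nonconvex constraints.

Nesterov and Polyak [10] obtained the complexity $O(\varepsilon^{-3/2})$ for cubic regularization. Birgin, Gardenghi, Martínez, Santos, and Toint [1] extended it to Taylor models of order $p$. Methods that adapt to an unknown Hölder exponent $\beta$ are due to Grapiglia and Nesterov [4, 5] and to Cartis, Gould, and Toint [2]. Martínez [8] allowed arbitrary models and constraints. Assuming approximate solutions of the subproblems and Hölder-type bounds on the model error, he proved the complexity $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$. This is the theorem that we reprove.

The difficulty is that the regularization term and the model error are different powers of the step length. In [8], a case analysis of the two powers gives a lower bound on the step. That bound is inserted in the estimate for the objective function, and the resulting inequality is solved for the regularization parameter. In [2, Lemmas 3.3–3.5], acceptance is first proved above a threshold that depends on the step, and an argument by contradiction then removes this dependence. The analysis in [5] rests on a threshold of the same form.

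We avoid these intermediate results by comparing the two powers at a single length $r$, which is known before the step is computed. The gradient estimate is used only for steps shorter than $r$, and the function estimate only for steps longer than $r$. On each range monotonicity is enough, and neither estimate is inserted in the other. The counting then reduces to the fact that $r$ stays away from zero.

The two estimates are those of [8] and go back to [1]. The length $r$ occurs in [8, (13)] and, up to a constant, in [2, (3.27)], as the lower bound derived for the step. Bounding a radius from below is the classical trust-region argument [3]. The alternative between stationarity and descent is familiar from the fixed-radius trust-region method of Luenberger and Ye [7], and recent forms of it appear in [6, 11]. Marumo and Takeda [9] handle the two powers in another way, for methods without an acceptance test. Our contribution is the observation that this alternative applies directly to the unmodified algorithm of [8], whose subproblems contain no trust region.

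All references to [8] are to the preprint of February 7, 2017; we have not compared it with the journal version. Its explicit constants omit an exponent and the initial regularization parameter, and its evaluation count omits two evaluations. The remarks that close Section 2 recover the printed constants wherever their derivation is valid, and show that they fail in general. The order of complexity is unaffected.

**Notation**

The norm $\|\cdot\|$ is Euclidean. For vectors, $\min\{v,w\}$ and $v_+=\max\{v,0\}$ are taken componentwise.

## 2 Main results

Let $f:\mathbb R^n\to\mathbb R$, $h_E:\mathbb R^n\to\mathbb R^m$, and $h_I:\mathbb R^n\to\mathbb R^q$. We consider the problem

$$\text{Minimize } f(x) \text{ subject to } h_E(x)=0 \text{ and } h_I(x)\le 0. \tag{1}$$

Write $g$ for the gradient of $f$, and $h_E'$, $h_I'$ for the Jacobians of the constraints. Each $\bar x\in\mathbb R^n$ comes with a model $M_{\bar x}:\mathbb R^n\to\mathbb R$, whose gradient is $\nabla M_{\bar x}$. As in [8], the proofs never use that these maps are actual derivatives.

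Fix an integer $p\ge1$, $L>0$, and $\beta\in[0,1]$ with $p+\beta>1$. Put $\nu=p+\beta-1$, so that $0<\nu\le p$. With $s=\|x-\bar x\|$, the accuracy conditions on the model are

$$\|g(x)-\nabla M_{\bar x}(x)\|\le Ls^{\nu}, \tag{2}$$

$$M_{\bar x}(\bar x)=f(\bar x)\quad\text{and}\quad f(x)\le M_{\bar x}(x)+Ls^{\nu+1}. \tag{3}$$

Given $\sigma>0$, the subproblem is to minimize $M_{\bar x}(x)+\sigma\|x-\bar x\|^{p+1}$ under the constraints of (1). Let $\theta,\epsilon>0$ be tolerances. We call $x$ a *trial point* if it comes with multipliers $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^q_+$ such that, with $w=h_E'(x)^T\lambda+h_I'(x)^T\mu$,

$$M_{\bar x}(x)+\sigma s^{p+1}\le f(\bar x), \tag{4}$$

$$\|\nabla M_{\bar x}(x)+(p+1)\sigma s^{p-1}(x-\bar x)+w\|\le\theta s^p, \tag{5}$$

$$\|h_E(x)\|\le\epsilon,\qquad \|h_I(x)_+\|\le\epsilon,\qquad \|\min\{\mu,-h_I(x)\}\|\le\epsilon. \tag{6}$$

The following is the method of [8].

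**Algorithm 2.1**

The data are $x^0\in\mathbb R^n$, $\alpha,\varepsilon\in(0,1)$, $\theta,\epsilon,\sigma_{min}>0$, and $f_{target}\le f(x^0)$. Begin with $k=0$ and $\sigma=\sigma_{min}$.

**Step 1.** Compute a trial point $x$, with its multipliers, for $\bar x=x^k$ and the current $\sigma$.

**Step 2.** Terminate if $\|g(x)+w\|\le\varepsilon$ or $f(x)\le f_{target}$.

**Step 3.** If

$$f(x^k)-f(x)\ge\frac{\alpha}{(2p+4)^{\frac{p+1}{p}}}\,\frac{\varepsilon^{\frac{p+1}{p}}}{\sigma^{\frac1p}}, \tag{7}$$

*accept* $x$: put $x^{k+1}=x$, increase $k$ by one, and keep $\sigma$. Otherwise *reject* $x$ and double $\sigma$. In both cases return to Step 1.

Our standing assumption is that of [8]: **Step 1 always delivers a trial point, and (2) and (3) hold at that point with $\bar x=x^k$.**

Define $\delta$ and the *radius* $r$ associated with $\sigma$ by

$$\delta=\frac{\varepsilon}{2p+4},\qquad \sigma r^p=\delta. \tag{8}$$

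In these terms the test (7) is $f(x^k)-f(x)\ge\alpha\delta r$, and a rejection multiplies $r$ by $2^{-1/p}$. Let $\rho$ be the largest number such that

$$\theta\rho^p\le\delta\quad\text{and}\quad L\rho^\nu\le(1-\alpha)\delta. \tag{9}$$

**Lemma 2.1** *If $r\le\rho$, the trial point is not rejected.*

*Proof.* Write $\|x-x^k\|=s=ur$. By (8) and (9),

$$\sigma s^p=\delta u^p,\qquad \theta s^p\le\delta u^p,\qquad Ls^\nu\le(1-\alpha)\delta u^\nu .$$

If $u\le1$, then (2), (5), and the triangle inequality give

$$\|g(x)+w\|\le Ls^\nu+\theta s^p+(p+1)\sigma s^p\le(p+3)\delta\le\varepsilon,$$

so the algorithm terminates. If $u\ge1$, then $u^\nu\le u^p$, and (3) and (4) give

$$f(x^k)-f(x)\ge s\,(\sigma s^p-Ls^\nu)\ge s\,\alpha\delta u^p\ge\alpha\delta r,$$

so (7) holds. □

Let $r_0=(\delta/\sigma_{min})^{1/p}$ be the initial radius, and put

$$r_{min}=\min\{r_0,\,2^{-1/p}\rho\}=\min\left\{\Big(\frac{\delta}{\sigma_{min}}\Big)^{\frac1p},\ \Big(\frac{\delta}{2\theta}\Big)^{\frac1p},\ 2^{-\frac1p}\Big(\frac{(1-\alpha)\delta}{L}\Big)^{\frac1\nu}\right\}. \tag{10}$$

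Let $c>0$ be the value of $\delta r_{min}$ at $\varepsilon=1$. It depends only on $p,\beta,L,\alpha,\theta$, and $\sigma_{min}$, and a closed form is given in (15).

**Theorem 2.1** *Under the standing assumption, at most $p\log_2(r_0/r_{min})$ trial points are rejected in the whole run, and every accepted point satisfies*

$$f(x^k)-f(x^{k+1})\ge\alpha\delta r_{min}\ge\alpha c\,\varepsilon^{\frac{p+\beta}{p+\beta-1}}. \tag{11}$$

*Proof.* By Lemma 2.1, the radius is reduced only when it exceeds $\rho$, so $r\ge r_{min}$ throughout. After $j$ rejections $r=2^{-j/p}r_0$, which gives the bound on $j$. The first inequality in (11) now follows from (7). For the second, each of the three terms in (10) is a constant times $\varepsilon^{1/p}$ or $\varepsilon^{1/\nu}$, and $\varepsilon^{1/p}\ge\varepsilon^{1/\nu}$. Hence $\delta r_{min}\ge c\,\varepsilon^{1+1/\nu}$. □

**Theorem 2.2** *Under the standing assumption, Algorithm 2.1 terminates, and the number of iterations that it completes (the final value of $k$) is at most*

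$$\frac{f(x^0)-f_{target}}{\alpha\delta r_{min}}\ \le\ \big(f(x^0)-f_{target}\big)\frac{\varepsilon^{-\frac{p+\beta}{p+\beta-1}}}{\alpha c}. \tag{12}$$

*The final $x,\lambda,\mu$ satisfy (6), and either $f(x)\le f_{target}$ or $\|g(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\varepsilon$.*

*Proof.* By Step 2 and (11), every iterate satisfies $f_{target}\le f(x^k)\le f(x^0)-k\alpha\delta r_{min}$. This gives (12). The rejections are also finite in number, so the algorithm terminates. The last assertion restates Steps 1 and 2. □

**Theorem 2.3** *Under the standing assumption, the number of evaluations of $f$ is at most*

$$\big(f(x^0)-f_{target}\big)\frac{\varepsilon^{-\frac{p+\beta}{p+\beta-1}}}{\alpha c}+p\log_2\frac{r_0}{r_{min}}+2. \tag{13}$$

*Proof.* The three terms account, respectively, for the accepted points, the rejected points, and $x^0$ together with the last trial point. □

This completes the complexity analysis. The remarks below only compare its constants with those of [8].

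**Remark 1 (closed forms).** Put

$$C=\Big(\frac{L}{1-\alpha}\Big)^{\frac p\nu}(2p+4)^{\frac{1-\beta}{\nu}},\qquad \sigma_{max}=\max\big\{\sigma_{min},\,2\theta,\,2C\varepsilon^{-\frac{1-\beta}{\nu}}\big\}. \tag{14}$$

Since $p/\nu=1+(1-\beta)/\nu$, formula (10) says that $\delta/r_{min}^p=\sigma_{max}$. Therefore

$$c=(2p+4)^{-\frac{p+1}{p}}\max\{\sigma_{min},2\theta,2C\}^{-\frac1p},\qquad p\log_2\frac{r_0}{r_{min}}=\log_2\frac{\sigma_{max}}{\sigma_{min}}. \tag{15}$$

In particular, the second term of (13) is at most $\frac{1-\beta}{p+\beta-1}\log_2(\varepsilon^{-1})$ plus a constant.

**Remark 2 (the constants of [8]).** Take any $\hat C\ge C$ and define

$$\hat\sigma=2\max\{\theta,\hat C\varepsilon^{-\frac{1-\beta}{\nu}}\},\qquad \hat c=(2p+4)^{-\frac{p+1}{p}}\big(2\max\{\theta,\hat C\}\big)^{-\frac1p}.$$

If $\sigma_{min}\le\hat\sigma$, then $\sigma_{max}\le\hat\sigma\le2\max\{\theta,\hat C\}\varepsilon^{-(1-\beta)/\nu}$. As $\frac1p+\frac{1-\beta}{p\nu}=\frac1\nu$, we get

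$$\delta r_{min}\ge\delta(\delta/\hat\sigma)^{1/p}\ge\hat c\,\varepsilon^{1+1/\nu}.$$

So (11)–(13) hold with $\hat c$ in place of $c$ and $\log_2(\hat\sigma/\sigma_{min})$ as the logarithmic term. Apart from the final $2$ in (13), these are exactly the bounds (24), (28), and (31) of [8] for the choice

$$\hat C=\max\{A,B\},\qquad A=\frac{2^{\frac{1-\beta}{\nu}}}{p+2}L^{\frac p\nu},\qquad B=\frac{L}{1-\alpha}(2p+4)^{\frac{1-\beta}{\nu}}.$$

The $2$ counts the first and last evaluations. It is missing from [8, (31)], which is less than one if $\sigma_{min}=\hat\sigma$ and $f(x^0)-f_{target}$ is small.

The two conditions $\sigma_{min}\le\hat\sigma$ and $\hat C\ge C$ are also needed in the proof given in [8]. The first is used tacitly in its Theorem 2.1. The second is needed to pass from its (21) to its (22), because solving (21) for $\sigma$ produces $C$ rather than $B$. With this repair its constant becomes $\max\{A,C\}=C$, which is ours. If $\beta=1$ or $L\le1-\alpha$, then $B\ge C$ and this repair is unnecessary.

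**Remark 3 (neither condition can be dropped).** In both examples $n=p=1$ and there are no constraints.

For the first condition, take $\beta=1$, $f(x)=M_{\bar x}(x)=x$, and exact solutions of the subproblems. Every iteration decreases $f$ by $1/(2\sigma_{min})$. Hence no iteration bound can be independent of $\sigma_{min}$, as [8, (28)] is.

For the second, take $\alpha=\beta=\varepsilon=\frac12$, $L=18$, and $\theta=\sigma_{min}=1$. Then $A=B=216$ and $\hat\sigma=864\ge\sigma_{min}$, and (7) asks for a decrease of $1/(288\sigma)$. Put $d=1/(288\cdot1024)$, $x^0=0$, $f(0)=0$, and $f_{target}=-128d$. We prescribe the trial points $x=\bar x+t$ as follows.

- For $\sigma=1,2,\dots,512$, take $\bar x=0$, $t=-1/(4\sigma)$, and $f(x)=0$.
- For $\sigma=1024$, take 128 successive steps $t=1/(4\sigma)$, each with $f(x)=f(\bar x)-d$.

In every case set

$$f'(x)=-3\sigma t,\qquad M_{\bar x}(\bar x)=f(\bar x),\qquad M_{\bar x}(x)=f(\bar x)-\sigma t^2,\qquad M_{\bar x}'(x)=-2\sigma t.$$

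The trial points are distinct and nonzero, so Hermite interpolation provides polynomials $f$ and $M_{\bar x}$ with these values. Conditions (4) and (5) are immediate. Conditions (2) and (3) follow from $f(x)\le f(\bar x)$ and

$$\sigma|t|=\tfrac14\le\tfrac{18}{64}\le L|t|^{1/2}.$$

Also $|f'(x)|=\frac34>\varepsilon$. The algorithm therefore rejects 10 points, accepts 127, and terminates at the next one. However, [8, (28)] allows only $128\cdot864/1024=108$ iterations, and [8, (31)] allows fewer than 118 evaluations.

## 3 Conclusions

The method of [8] can be analyzed as if it had a trust region of radius $r$, although its steps are never restricted to one. Under the standing assumption, the radius cannot fall below $r_{min}$, and each iteration gains at least $\alpha\delta r_{min}$. The exponent in the complexity bound comes from the condition $L\rho^\nu\le(1-\alpha)\delta$, which asks that the error in the model gradient be a fraction of $\varepsilon$ at distance $\rho$.

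The proof uses little about the form of that error. Replace $Ls^\nu$ and $Ls^{\nu+1}$ in (2) and (3) by $\omega(s)$ and $s\,\omega(s)$, where $\omega\ge0$ is nondecreasing and $\omega(s)/s^p$ is nonincreasing for $s>0$. Suppose that some $\rho>0$ satisfies $\theta\rho^p\le\delta$ and $\omega(\rho)\le(1-\alpha)\delta$. For $r\le\rho$ we then have $\omega(ur)\le(1-\alpha)\delta\max\{1,u^p\}$, which is all that Lemma 2.1 needs. The bounds stated in terms of $r_{min}=\min\{r_0,2^{-1/p}\rho\}$ thus remain valid for such moduli. As in [8], the cost of solving the subproblems and evaluating the constraints is not counted.
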